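# Sharp Bounds on S-Shaped Welfare from Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment reveals the distributions of the control and treated outcomes, but not how the two are paired. Sharp formulas for the average of a function of the individual effect are known when the function is convex, concave, or a step. We give one formula for every nondecreasing S-shaped function, including the value functions of prospect theory. It yields both sharp bounds, for arbitrary marginals satisfying an integrability condition and for every subgroup defined by an interval of control ranks. It extends to all monotone functions of the two outcomes with single-peaked increments. Among monotone functions, this condition is also necessary for the formula to hold for all marginals. For a continuous, loss-averse S-shaped value function and continuous quantile functions, the worst case is the integral of a minimization over two scalars.

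## 1 Introduction

A policymaker who evaluates an antipoverty program may care both about how many people gain and about how much they gain. Averaging the individual effects ignores the first question, and counting the winners ignores the second. The usual compromise is an S-shaped criterion, which is most sensitive near zero and flattens for large gains and losses.

Let $Y_0$ and $Y_1$ be the potential outcomes, $Q_0$ and $Q_1$ their quantile functions, and $U$ the rank of $Y_0$. Our leading parameter is
$$
\mathbb E\big[v(Y_1-Y_0)\,\mathbb 1\{a<U<b\}\big].
$$
Kaji and Cao (2023) bound it sharply when $v$ is monotone and either convex or concave, and separately when $v$ is a step. Their results do not cover the S-shaped functions in between. For those, the worst joint distribution depends on both $v$ and the marginals. It need not preserve ranks, reverse them, or shift them cyclically.

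This paper solves the S-shaped case. For concave $v$, Kaji and Cao's lower bound is
$$
\int_a^b v(Q_1(b-u)-Q_0(u))\,du .
$$
We show that for S-shaped $v$ it suffices to replace the integrand by the value of the worst *chain of displacements* leading from $Q_0(u)$ to $Q_1(b-u)$. Each chain is evaluated against a rank-preserving benchmark, and the chains for different $u$ are optimized separately. The benchmark is generally not the worst case, and nothing in the definition makes the separate optimizers compatible. The main step is to prove that they can always be assembled into one joint distribution.

The argument applies to any monotone function of $(Y_0,Y_1)$ with single-peaked increments, and we show that this is exactly the class for which the formula is valid. Its core is a solution of the assignment problem for a class of cost matrices that contains both the Monge and the inverse Monge matrices.

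Two families of formulas are classical. Rearrangement solves the convex and concave cases (Cambanis, Simons, and Stout, 1976; Tchen, 1980). Makarov (1981) and Rüschendorf (1982) solve the step case, which Fan and Park (2010) brought to treatment effects. Integrating the step bounds over thresholds gives valid bounds for any monotone $v$, but these are generally not sharp (Firpo and Ridder, 2019). Firpo et al. (2020) use such pointwise bounds to rank policies under loss aversion. General functions can be handled numerically by optimal transport (Ober-Reynolds, 2023; Ji, Lei, and Spector, 2023). Côté and Wang (2026) treat the step case under monotone treatment response.

In optimal transport on the line, Uckelmann (1997) solves costs with convex and concave pieces for uniform marginals. McCann (1999) treats costs that are concave in distance. Liu et al. (2023) study inverse-S distortions of probabilities, which is a different nonlinearity. To our knowledge, no formula was available for S-shaped costs with general marginals.

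Our proof borrows two ideas. The first is to slice a matching problem into layers, as Aggarwal et al. (1995) and Boerma et al. (2023) do for concave distance costs. Their layers are levels of the difference between the marginal distribution functions. Ours are levels of the unknown joint distribution, as in the rank matrices of Lascoux and Schützenberger (1996). The second is the union–intersection argument of Topkis (1978).

Section 2 gives examples and Section 3 states the results. Section 4 works through a stylized application, and Section 5 concludes. The proofs are in Appendix A.

## 2 Motivating Examples

**Example 1 (Microfinance and loss aversion).** Kaji and Cao evaluate microfinance with a piecewise linear function that weighs losses more heavily than gains. Prospect theory adds diminishing sensitivity. Tversky and Kahneman (1992) use $v(z)=z^{\alpha}$ for gains and $v(z)=-\lambda(-z)^{\alpha}$ for losses, with $\alpha=0.88$ and $\lambda=2.25$. This function is neither convex nor concave, and its slope is infinite at zero. □

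**Example 2 (Support for a reform).** Suppose a person supports a reform when $Y_1-Y_0>C$, where the private cost $C$ is independent of $(U,Y_1)$. The share of supporters is the mean of $v(Y_1-Y_0)$, where $v(z)=P(C<z)$. This $v$ is S-shaped whenever $C$ is unimodal, as in logit and probit models. The share of winners is the degenerate case $C=0$. □

**Example 3 (Reference dependence).** With the control outcome as the reference point, the preferences of Kőszegi and Rabin (2006) value the treatment at
$$
m(Y_1)-m(Y_0)+v\big(m(Y_1)-m(Y_0)\big),
$$
where $m$ is increasing and $v$ is S-shaped. This is not a function of $Y_1-Y_0$, so we state our results for functions of both outcomes. □

## 3 Main Results

### 3.1 Setting

The marginal distribution functions $F_0$ and $F_1$ are taken as identified. They may have atoms and gaps. Let $Q_j(u)=\inf\{x:F_j(x)\ge u\}$. Following Kaji and Cao, we write $Y_0=Q_0(U)$ with $U$ uniform on $(0,1)$, and we consider subgroups $\{a<U<b\}$ with $0\le a<b\le1$. Bounds are *sharp* if they equal the infimum and supremum over all joint distributions of $(U,Y_1)$ with these marginals.

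Let $h(x,y)$ be the welfare of a person with control outcome $x$ and treated outcome $y$.

**Assumption 1.** The function $h:\mathbb R^2\to\mathbb R$ is Borel, nonincreasing in $x$, and nondecreasing in $y$. Moreover, $|h(x,y)|\le g(|x|)+g(|y|)$ for some nondecreasing $g\ge0$ with $\mathbb E\,g(|Y_j|)<\infty$ for $j=0,1$.

In Example 1, finite means suffice. In Example 2, no moment condition is needed.

### 3.2 Definition of Single-Peaked Increments

A function $\varphi$ on an ordered set is *quasi-concave* if $\varphi(t_2)\ge\min\{\varphi(t_1),\varphi(t_3)\}$ whenever $t_1<t_2<t_3$. We say that $h$ has *single-peaked increments* if both of the following hold:

- $x\mapsto h(x,y')-h(x,y)$ is quasi-concave for all $y<y'$;
- $y\mapsto h(x,y)-h(x',y)$ is quasi-concave for all $x<x'$.

Supermodular and submodular functions qualify, because their increments are monotone. The property survives increasing transformations of each argument and the addition of functions of one argument.

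Call $v:\mathbb R\to\mathbb R$ *S-shaped* if it is nondecreasing, convex on $(-\infty,z_0)$, and concave on $(z_0,\infty)$ for some $z_0\in[-\infty,\infty]$. A jump at $z_0$ is allowed.

**Lemma 1.** *If $v$ is S-shaped, then $h(x,y)=v(y-x)$ has single-peaked increments.*

All three examples therefore have single-peaked increments.

### 3.3 Subgroup Welfare

#### *Statement*

For sequences $\xi_0,\dots,\xi_m$ and $\eta_1,\dots,\eta_{m+1}$ with $m\ge0$, put
$$
H(\xi,\eta)=\sum_{k=0}^{m}h(\xi_k,\eta_{k+1})-\sum_{k=1}^{m}h(\xi_k,\eta_k).
$$
We call the pairs $(\xi_k,\eta_{k+1})$ *links* and the pairs $(\xi_k,\eta_k)$ *pivots*. For $a<u<b$, define
$$
\begin{aligned}
\underline W_b(u)&=\inf\big\{H(\xi,\eta):\ \xi_k=Q_0(u_k),\ \eta_k=Q_1(u_k-u),\ \ u=u_0<\dots<u_{m+1}=b\big\},\\
\overline W_a(u)&=\sup\big\{H(\xi,\eta):\ \xi_k=Q_0(u_k),\ \eta_k=Q_1(1-u+u_k),\ \ u=u_0>\dots>u_{m+1}=a\big\}.
\end{aligned}
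$$
The optimization is over all $m$ and all such *chains* $(u_k)$.

**Theorem 1 (Bounds on subgroup welfare).** *Let $h$ satisfy Assumption 1 and have single-peaked increments. For every $0\le a<b\le1$,*
$$
\int_a^b\underline W_b(u)\,du\ \le\ \mathbb E\big[h(Y_0,Y_1)\,\mathbb 1\{a<U<b\}\big]\ \le\ \int_a^b\overline W_a(u)\,du. \tag{1}
$$
*Both bounds are sharp, and both integrands are nonincreasing in $u$. The lower bound is attained if $h$ is lower semicontinuous, and the upper bound if $h$ is upper semicontinuous.*

To interpret $\underline W_b(u)$, give the people with ranks in $(u,b)$ the lowest treated outcomes in order, so that rank $r$ receives $Q_1(r-u)$. Now admit one more person, of rank $u$, and release the next treated outcome, $Q_1(b-u)$. The newcomer takes the outcome of $u_1$, who takes the outcome of $u_2$, and so on. The last person displaced takes the released outcome. Then $H$ is the change in welfare, and $\underline W_b(u)$ is the worst such change.

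Since $\underline W_b$ does not depend on $a$, one function gives the lower bound for all subgroups with upper endpoint $b$. Since it is monotone, its left and right Riemann sums bracket the bound. With finitely supported marginals, each value of $\underline W_b$ is a shortest path in an acyclic graph.

The shape condition cannot be weakened.

**Theorem 2 (Necessity of single-peaked increments).** *Let $h$ be Borel, nonincreasing in $x$, and nondecreasing in $y$. If $h$ does not have single-peaked increments, then there are marginals, each with at most three support points, for which*
$$
\int_0^1\underline W_1(u)\,du<\inf\mathbb E\,h(Y_0,Y_1).
$$

#### *Known Cases*

For nondecreasing sequences $\xi,\eta$ and any index $k$,
$$
H=h(\xi_k,\eta_{k+1})+\sum_{i<k}\big[h(\xi_i,\eta_{i+1})-h(\xi_{i+1},\eta_{i+1})\big]+\sum_{i>k}\big[h(\xi_i,\eta_{i+1})-h(\xi_i,\eta_i)\big]. \tag{2}
$$
Every bracket is nonnegative. Hence such a chain is worth at least as much as any one of its links.

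If $h(x,y)=v(y-x)$ with $v$ concave, deleting a pivot never raises $H$. Thus $\underline W_b(u)=v(Q_1(b-u)-Q_0(u))$, which is the concave case of Kaji and Cao's Theorem 2. If $v$ is convex, refining a chain never raises $H$, and the bound is the rank-preserving one. Linear $v$ gives their Theorem 1.

For $v(z)=\mathbb 1\{z>0\}$, let $u^*=\sup_{a<s<b}\{s-F_1(Q_0(s))\}$. If $u<u^*$, then $Q_1(s-u)>Q_0(s)$ for some $s\in(u,b)$. Every chain then has a link of value one, so $\underline W_b(u)=1$. If $u>u^*$, any chain with steps shorter than $u-u^*$ has value zero. The lower bound is therefore $[u^*-a]_+$, as in their Theorem 3.

#### *A Three-Point Example*

Let $Y_0$ be uniform on $\{100,103,104\}$ and $Y_1$ uniform on $\{0,103,104\}$. Take $v(z)=\sqrt z$ for gains and $v(z)=-2\sqrt{-z}$ for losses. On the three thirds of $(0,1)$, $\underline W_1$ is approximately $1.30$, $-1.90$, and $-20.40$. Its integral is exactly $-7$, attained by
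$$
100\to0,\qquad 103\to104,\qquad 104\to103 .
$$
Rank invariance gives $-6.67$ and rank reversal gives $-6.13$. Sending the poorest person to the top and keeping the others in order, as in Makarov's construction, gives $-6.77$. In the true worst case, the only winner comes from the middle.

### 3.4 Loss Aversion

#### *Statement*

Call $v$ *loss averse* if $v(0)=0$ and $v(z)+v(-z)\le0$ for all $z>0$. This includes Example 1. It also includes Example 2, after centering, when $C$ is continuous and symmetric about zero.

Under loss aversion, a chain never needs more than one link with a gain. Let $v'$ denote the larger of the two one-sided derivatives, which may be infinite at zero. Put $q_u(r)=Q_1(r-u)-Q_0(r)$.

**Theorem 3 (Worst case under loss aversion).** *Let $h(x,y)=v(y-x)$ satisfy Assumption 1, where $v$ is continuous, loss averse, and S-shaped with $z_0=0$. Let $Q_0$ and $Q_1$ be continuous on $(0,1)$. Then, for almost every $u\in(a,b)$,*
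$$
\underline W_b(u)=\inf_{s\le t}\left\{v\big(Q_1(t-u)-Q_0(s)\big)+\int_u^s v'(q_u(r))\,dQ_0(r)+\int_t^b v'(q_u(r))\,dQ_1(r-u)\right\}, \tag{3}
$$
*where $s\in[u,b)$ and $t\in(u,b]$.*

One person, of rank $s$, jumps to the outcome held by rank $t$. The remaining displacements are infinitesimal. Continuity of the quantile functions rules out gaps in the supports but allows atoms, such as a mass at zero earnings.

#### *Uniform Distribution Example*

Let $Y_0$ be uniform on $[0,1]$ and $Y_1$ uniform on $[\delta,1+\delta]$. Then $q_u\equiv\delta-u$. With $d=t-s$, the objective in (3) is
$$
v(\delta-u+d)+(b-u-d)\,v'(\delta-u).
$$
Since $v'$ is unimodal, this is quasi-concave in $d$, so its minimum is at an endpoint. The sharp lower bound is
$$
\int_a^b\min\big\{v(\delta+b-2u),\ \ v(\delta-u)+(b-u)\,v'(\delta-u)\big\}\,du. \tag{4}
$$

## 4 Application: Does a Majority Support the Reform?

Consider Example 2 with the uniform marginals above, $\delta\ge0$, and $C$ uniform on $[-\varepsilon,\varepsilon]$. A person with effect $z$ supports the reform with probability $\tfrac12+v(z)/(2\varepsilon)$, where $v$ clips $z$ to $[-\varepsilon,\varepsilon]$.

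Suppose $b\ge\delta+3\varepsilon$. The integrand of (4) equals $\varepsilon$ for $u<\delta+\varepsilon$ and $-\varepsilon$ for larger $u$. The sharp lower bound on support in the subgroup $\{U<b\}$ is therefore
$$
\frac{\delta+\varepsilon}{b}.
$$

The pointwise approach bounds $P(Y_1-Y_0>c\mid U<b)$ for each $c$ and then averages over the cost. For $\delta\ge\varepsilon$ it gives only $\delta/b$. With $\delta=0.4$, $\varepsilon=0.2$, and $b=1$, the pointwise bound guarantees 40% support, while the sharp bound guarantees 60%. The marginals thus establish a majority that the pointwise bounds cannot detect.

## 5 Conclusion

The known bounds on convex welfare, concave welfare, and the share of winners are cases of one formula. That formula is sharp for every S-shaped criterion that satisfies our integrability condition. Among monotone criteria, it holds for all marginals exactly when increments are single-peaked. Replacing $Y_0$ by its negative gives the corresponding bounds for S-shaped functions of a sum of two variables.

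The results concern identification, one subgroup at a time. We have not studied sampling distributions, or criteria whose increments have several peaks.

## Appendix A: Proofs

We first solve the finite problem. Theorem 1 then follows by a comparison lemma and discretization.

### A.1 The Assignment Problem

Let $c$ be a real $n\times n$ matrix with the following property.

**(P)** The map $i\mapsto c_{ij'}-c_{ij}$ is quasi-concave for all $j<j'$, and the map $j\mapsto c_{ij}-c_{i'j}$ is quasi-concave for all $i<i'$.

Let $V_k$ be the least cost of matching rows $k,\dots,n$ to columns $1,\dots,n+1-k$, with $V_{n+1}=0$. Define
$$
w_k=\min_{0=j_0<j_1<\dots<j_{m+1}=n+1-k}\left\{\sum_{t=0}^m c_{k+j_t,\,j_{t+1}}-\sum_{t=1}^m c_{k+j_t,\,j_t}\right\}.
$$

**Theorem 4 (Assignment with single-peaked increments).** *Under (P), $V_k=V_{k+1}+w_k$ for every $k$. In particular, the optimal assignment has cost $w_1+\dots+w_n$.*

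*Proof.* For $i<i'$ and $j<j'$, write
$$
D(i,i';j,j')=c_{ij'}+c_{i'j}-c_{ij}-c_{i'j'}.
$$

*Step 1: A consequence of (P).* Suppose $r<i$, $j<s$, and $D(r,i;j,s)>0$. We claim that
$$
D(e,f;l,j)\ge0\qquad\text{whenever } r\le e<f,\quad i\le f,\quad l<j. \tag{5}
$$
Apply quasi-concavity three times.

- The function $\chi(p)=c_{ps}-c_{pj}$ has $\chi(r)>\chi(i)$. Hence $\chi(f)\le\chi(i)<\chi(r)$.
- So $\varphi(q)=c_{rq}-c_{fq}$ has $\varphi(s)>\varphi(j)$. Hence $\varphi(l)\le\varphi(j)$.
- So $\psi(p)=c_{pj}-c_{pl}$ has $\psi(r)\ge\psi(f)$. Hence $\psi(e)\ge\psi(f)$, which is (5).

*Step 2: Layers.* Call the elements $(p,q)$ of $\{0,\dots,n\}^2$ *cells*. For a function $N$ on cells, define the $n\times n$ matrix
$$
(\partial N)_{ij}=N(i,j-1)-N(i-1,j-1)-N(i,j)+N(i-1,j).
$$
If $N$ is the indicator of the quadrant $R_{ij}=\{p\ge i,\ q\le j-1\}$, then $\partial N$ has a single nonzero entry, a one at $(i,j)$.

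For a set $M$ of cells, let $c(M)=\sum_{i,j}c_{ij}(\partial\mathbb 1_M)_{ij}$. This is additive over disjoint sets. The block $[i,i'-1]\times[j,j'-1]$ has cost $D(i,i';j,j')$.

Let $\mathcal L_k$ consist of the sets $M$ that are closed under raising $p$ and lowering $q$ and satisfy
$$
\{p-q\ge k\}\subseteq M\subseteq\{p\ge k,\ q\le n-k\}.
$$
Each such $M$ is uniquely a union $\bigcup_{t=0}^mR_{i_t,j_{t+1}}$ with $k=i_0<\dots<i_m$ and $1\le j_1<\dots<j_{m+1}=n+1-k$.

By inclusion–exclusion, $\partial\mathbb 1_M$ equals $+1$ at the *outer corners* $(i_t,j_{t+1})$, $-1$ at the *inner corners* $(i_t,j_t)$ with $t\ge1$, and zero elsewhere. Its row and column sums vanish, except that row $k$ and column $n+1-k$ each sum to one.

The lower inclusion is equivalent to $i_t-j_t\le k$ at every inner corner. The sets for which equality holds at every inner corner correspond exactly to the sequences defining $w_k$, with the same costs. Put $\mu_k=\min_{M\in\mathcal L_k}c(M)$.

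*Step 3: A lower bound.* For a matching $\pi$ of rows $k,\dots,n$ to columns $1,\dots,n+1-k$, let
$$
N_\pi(p,q)=\#\{i\le p:\pi(i)>q\}.
$$
Then $\partial N_\pi$ is the matrix of $\pi$. Counting rows and columns gives
$$
p-k+1-q\ \le\ N_\pi(p,q)\ \le\ \min\{[p-k+1]_+,\ [n+1-k-q]_+\}.
$$
Hence $\{N_\pi\ge t\}\in\mathcal L_{k-1+t}$ for $t=1,\dots,n+1-k$. The cost of $\pi$ is the sum of the costs of these level sets, so
$$
V_k\ge\mu_k+\dots+\mu_n. \tag{6}
$$
We prove by downward induction on $k$ that (6) is an equality and that $\mu_k=w_k$. The case $k=n$ is immediate. Let $k<n$, and assume both statements for all larger indices.

*Step 4: Choosing a layer and a matching together.* Call $(M,\pi)$ a *pair* if $M$ minimizes $c$ on $\mathcal L_k$, $\pi$ attains $V_{k+1}$, and $N_\pi=0$ outside $M$.

Pairs exist. To see this, take any minimizer $M$ and any optimal $\pi$. Equality in (6) for $k+1$ forces $M'=\{N_\pi\ge1\}$ to minimize $c$ on $\mathcal L_{k+1}$. Now $M\cup M'\in\mathcal L_k$ and $M\cap M'\in\mathcal L_{k+1}$, and their costs sum to $c(M)+c(M')$. So $M\cup M'$ is a minimizer on $\mathcal L_k$, and $(M\cup M',\pi)$ is a pair.

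Choose a pair with the fewest inner corners. Subject to that, minimize $|M|+\sum_{p,q}N_\pi(p,q)$.

Let $(i,j)$ be an inner corner, with neighboring outer corners $(r,j)$ and $(i,s)$. Adding the block $[r,i-1]\times[j,s-1]$ to $M$ gives a member of $\mathcal L_k$ with one fewer inner corner. By our choice, this must strictly raise the cost. Hence $D(r,i;j,s)>0$, and (5) applies.

*Step 5: Every inner corner belongs to $\pi$.* We first show that $N_\pi(i-1,j-1)=0$. Suppose not, so that some row $e<i$ has $\pi(e)\ge j$. The cells $(i-1,j)$ and $(r-1,j-1)$ lie outside $M$, so $\pi(e)=j$ and $e\ge r$.

The rows $k+1,\dots,i-1$ number $i-1-k\le j-1$, and one of them is matched to $j$. Therefore some column $l<j$ is matched to a row $f\ge i$. Rematch $e$ to $l$ and $f$ to $j$. By (5), the cost does not rise. The function $N_\pi$ falls by one on a nonempty block and is unchanged elsewhere. This contradicts the choice of the pair.

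Next, reflect the matrix by $(i,j)\mapsto(n+1-j,n+1-i)$ and the cells by $(p,q)\mapsto(n-q,n-p)$. This preserves (P), the families $\mathcal L_k$, the matching problems, and our selection criterion. It exchanges the roles of the cells $(i-1,j-1)$ and $(i,j)$. Hence $N_\pi(i,j)=0$ as well.

Suppose now that $i-j<k$. Since $i>k$, we have $j\ge2$. Remove the cells $[r,i-1]\times\{j-1\}$ from $M$. The result lies in $\mathcal L_k$ and has no more inner corners than $M$. It still contains the support of $N_\pi$, because $N_\pi(i-1,j-1)=0$. Its cost is $c(M)-D(r,i;j-1,j)$, which is at most $c(M)$ by (5). This again contradicts the choice of the pair.

Thus $i-j=k$ at every inner corner, and so $\mu_k=w_k$. Moreover, $N_\pi(i,j-1)\ge(i-k)-(j-1)=1$, while $N_\pi$ vanishes at $(i-1,j-1)$, $(i,j)$, and $(i-1,j)$. So $(\partial N_\pi)_{ij}\ge1$, that is, $\pi(i)=j$.

*Step 6: Conclusion.* By Step 5, $\partial N_\pi+\partial\mathbb 1_M$ is a nonnegative integer matrix. Its sums equal one in rows $k,\dots,n$ and columns $1,\dots,n+1-k$, and zero elsewhere. It is therefore a matching, with cost $V_{k+1}+\mu_k$. This gives equality in (6) and completes the induction. ∎

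### A.2 Two Lemmas

*Proof of Lemma 1.* It suffices to show that $\varphi(z)=v(z+d)-v(z)$ is quasi-concave for each $d>0$. If $z_0$ is infinite, then $\varphi$ is monotone.

Otherwise, $\varphi$ is nondecreasing to the left of $z_0-d$, concave on $(z_0-d,z_0)$, and nonincreasing to the right of $z_0$. It can jump only upward at $z_0-d$ and only downward at $z_0$, and its value at each of these points lies between its one-sided limits. So $\varphi$ is nondecreasing on a half-line and nonincreasing on the complement. ∎

A *path* is a pair of nondecreasing sequences $(\xi,\eta)$ as in Section 3.3. Fix $x,y\in\mathbb R$ and $\mathcal C\subset\mathbb R^2$. Say that a path *dominates* $(x,y,\mathcal C)$ if:

- $\xi_0\le x$ and $\eta_{m+1}\ge y$;
- each pivot has a target $(\xi^*,\eta^*)\in\mathcal C$ with $\xi_k\le\xi^*$ and $\eta_k\ge\eta^*$.

**Lemma 2 (Comparison).** *Let $h$ be nonincreasing in $x$ and nondecreasing in $y$, with single-peaked increments. For every path that dominates $(x,y,\mathcal C)$, there is a strictly increasing path of no larger value with $\xi_0=x$, $\eta_{m+1}=y$, and all pivots in $\mathcal C$.*

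*Proof.* Among dominating paths of no larger value, take one with the fewest pivots. Every path with this minimality property is strictly increasing. Indeed, if $\xi_{k-1}=\xi_k$ or $\eta_k=\eta_{k+1}$, then pivot $k$ can be deleted without changing $H$. Use the conventions $\eta_0=-\infty$ and $\xi_{m+1}=+\infty$.

Raising $\xi_0$ to $\min\{x,\xi_1\}$ does not raise $H$. By minimality, the new value is $x$. In the same way, lower $\eta_{m+1}$ to $y$.

As a function of $\eta_k$, the value $H$ equals a constant plus $h(\xi_{k-1},\eta_k)-h(\xi_k,\eta_k)$, which is quasi-concave. So we can move $\eta_k$ to an endpoint of $[\max\{\eta^*,\eta_{k-1}\},\ \eta_{k+1}]$ without raising $H$. Minimality excludes $\eta_{k-1}$ and $\eta_{k+1}$, so the endpoint is $\eta^*$.

Likewise, move $\xi_k$ to an endpoint of $[\xi_{k-1},\ \min\{\xi^*,\xi_{k+1}\}]$. This endpoint must be $\xi^*$. Repeat for each pivot. ∎

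The sets $\mathcal C$ used below are monotone curves or monotone finite sequences. A strictly increasing path with pivots in such a set is a chain in the sense of $\underline W_b$ or $w_k$.

### A.3 Proof of Theorem 1

*Step 1: Reduction to the lowest treated outcomes.* Put $\ell=b-a$. For $s\in(0,\ell)$, let $A(s)=Q_0(a+s)$ and $B(s)=Q_1(s)$. Let $V$ be the infimum of $\int h(A(s),B(s'))\,d\gamma$ over measures $\gamma$ whose two marginals are Lebesgue measure on $(0,\ell)$.

The subgroup's treated outcomes form a submeasure of $F_1$ of mass $\ell$, so their quantile function is at least $B$. By monotonicity of $h$, subgroup welfare is at least $V$. Conversely, any $\gamma$ extends to a joint distribution by matching everyone else to the treated ranks in $(\ell,1)$. Hence $V$ is the sharp lower bound.

Write $W(t)=\underline W_b(a+t)$. Its chains start at $A(t)$, end at $B(\ell-t)$, and have pivots $(A(t+s),B(s))$ with $0<s<\ell-t$.

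For $t<t'$, a chain for $t$ dominates the data for $t'$. A target for the pivot at $s$ is given by any $s'\in[s-(t'-t),s]\cap(0,\ell-t')$, and this set is nonempty. By Lemma 2, $W$ is nonincreasing, and hence measurable. The same lemma shows that raising $A$ or lowering $B$ cannot raise $W$.

It remains to prove that $V=\int_0^\ell W$. The argument uses no continuity property of $A$ or $B$.

*Step 2: Bounded outcomes.* Extend $A$ and $B$ to $[0,\ell]$ by their one-sided limits. Let $d=\ell/n$, $x_i=A(id)$, and $y_j=B(jd)$. Consider two assignment problems with cost $h$:

- the *low* problem, with rows $x_1,\dots,x_n$ and columns $y_0,\dots,y_{n-1}$;
- the *high* problem, with rows $x_0,\dots,x_{n-1}$ and columns $y_1,\dots,y_n$.

Both satisfy (P). Denote their optimal costs by $V^-$ and $V^+$, and their chain values by $w_k^-$ and $w_k^+$. Monotonicity of $h$ and Birkhoff's theorem give
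$$
dV^-\le V\le dV^+.
$$

From an optimal low matching, delete $x_n$ and $y_0$, match their former partners if these remain, and add the pair $(x_0,y_n)$. This produces a high matching and changes at most two pairs. So $V^+-V^-\le4\sup|h|$, where the supremum is over $[x_0,x_n]\times[y_0,y_n]$.

We claim that, for $(k-1)d<t<kd$,
$$
w_k^-\le W(t)\le w_k^+. \tag{7}
$$
A chain for $w_k^+$ starts at $x_{k-1}\le A(t)$ and ends at $y_{n+1-k}\ge B(\ell-t)$. Its pivot $(x_{k+j-1},y_j)$ has the target $(A(t+jd),B(jd))$. Lemma 2 gives the second inequality.

A chain for $W(t)$ starts at $A(t)\le x_k$ and ends at $B(\ell-t)\ge y_{n-k}$. If $k<n$, its pivot at $s$ has the target $(x_{k+j},y_{j-1})$ with $j=\min\{\lceil s/d\rceil,\ n-k\}$. Lemma 2 then gives the first inequality. If $k=n$, the first inequality follows from (2), since every link is worth at least $h(x_n,y_0)=w_n^-$.

By (7) and Theorem 4,
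$$
dV^-\le\int_0^\ell W\le dV^+.
$$
Letting $n\to\infty$ gives $V=\int_0^\ell W$.

*Step 3: Unbounded outcomes.* For $K,K'\ge1$, clip $A$ to $[-K',K]$ and $B$ to $[-K,K']$. Denote the resulting quantities by $V^{K,K'}$ and $W^{K,K'}$.

Clipping changes the cost by at most $2g(|A|)+2g(|B|)$, and only on a set whose measure is small uniformly in $\gamma$. By Assumption 1,
$$
V^{K,K'}\to V^{\infty,K'}\ \text{ as }K\to\infty,\qquad V^{\infty,K'}\to V\ \text{ as }K'\to\infty.
$$

By Step 1, $W^{K,K'}$ is nonincreasing in $K$ and is at least $W^{\infty,K'}$. It converges to $W^{\infty,K'}$ because the value of each fixed chain is eventually constant. Also, $W^{\infty,K'}(t)$ is nondecreasing in $K'$, and it equals $W(t)$ once $K'\ge\max\{-A(t),B(\ell-t)\}$. Two applications of monotone convergence give $V=\int_0^\ell W$.

*Step 4: Attainment and the upper bound.* The couplings of two fixed distributions form a weakly compact set. If $h$ is lower semicontinuous, so is the integral of $\max\{h,-L\}$ as a function of the coupling. By Assumption 1, these integrals converge uniformly to the integral of $h$ as $L\to\infty$. The infimum is therefore attained.

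For the upper bound, apply the lower bound to
$$
\tilde h(x,y)=-h(-x,-y),\qquad \tilde Q_j(u)=-Q_j(1-u),
$$
and the subgroup $(1-b,1-a)$. The function $\tilde h$ satisfies the same assumptions. Its lower integrand at $1-u$ equals $-\overline W_a(u)$. ∎

### A.4 Proof of Theorem 2

Suppose that, for some $y<y'$, the increment $\psi(x)=h(x,y')-h(x,y)$ is not quasi-concave. Choose $x_1<x_2<x_3$ such that $\psi_i=\psi(x_i)$ satisfy $\psi_2<\min\{\psi_1,\psi_3\}$.

Give mass $1/3$ to each of the rows $x_1,x_2,x_3$ and to each of the columns $y,y',y'$. With $e_i=h(x_i,y')$, the optimal assignment costs $\sum_ie_i-\max_i\psi_i$. On the other hand,
$$
w_1\le c_{11}-c_{21}+c_{23}=e_1-\psi_1+\psi_2,\qquad w_2\le c_{22}=e_2,\qquad w_3=e_3-\psi_3.
$$
Since $\psi_1+\psi_3-\psi_2>\max_i\psi_i$, the sum $w_1+w_2+w_3$ is strictly below the optimal cost.

For these marginals, $\underline W_1$ is constant on each open third of $(0,1)$. On the $k$th third it is at most $w_k$, as one sees by taking $u_t=u+j_t/3$ for the pivots. This proves the claim.

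If the other increment fails to be quasi-concave, use the reflection from Step 5 of Theorem 4. It exchanges the two parts of (P) and preserves both $w_k$ and the optimal cost. ∎

### A.5 Proof of Theorem 3

Let $J(u)$ denote the right side of (3).

*Step 1: One link with a gain suffices.* Suppose that links $k<k'$ have gains
$$
\alpha=\eta_{k+1}-\xi_k>0,\qquad \beta=\eta_{k'+1}-\xi_{k'}>0,
$$
and that no link between them has a gain. For $\eta\le\eta'\le\xi\le\xi'$, convexity on losses gives
$$
-v(\eta-\xi)+v(\eta'-\xi)-v(\eta'-\xi')\ \ge\ -v(\eta-\xi').
$$
Apply this to each intermediate link in turn. The part of $H$ from link $k$ through link $k'$ is then at least $v(\alpha)+v(\beta)-v(\zeta)$, where $\zeta=\eta_{k+1}-\xi_{k'}\le\min\{\alpha,\beta\}$.

Deleting the intervening pivots replaces that part by $v(\alpha+\beta-\zeta)$. If $\zeta\ge0$, this is no larger, by concavity on gains. If $\zeta<0$, subadditivity on gains and loss aversion give
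$$
v(\alpha+\beta-\zeta)\le v(\alpha)+v(\beta)+v(-\zeta)\le v(\alpha)+v(\beta)-v(\zeta).
$$
Repeating this, we may restrict attention to chains with at most one link with a gain.

*Step 2: $\underline W_b\ge J$.* Use (2), taking $k$ to be the link with a gain, or any link if there is none. Put $s=u_k$ and $t=u_{k+1}$.

The function $v$ is locally absolutely continuous, and the quantile functions are continuous. So the brackets in (2) equal
$$
\int_{u_i}^{u_{i+1}}v'\big(\eta_{i+1}-Q_0(r)\big)\,dQ_0(r)\ \ (i<k),\qquad
\int_{u_i}^{u_{i+1}}v'\big(Q_1(r-u)-\xi_i\big)\,dQ_1(r-u)\ \ (i>k). \tag{8}
$$
In each integral, the argument of $v'$ lies in $[q_u(r),0]$. Since $v'$ is nondecreasing on $(-\infty,0]$, the chain is worth at least the objective in (3) at $(s,t)$.

*Step 3: $\underline W_b\le J$ for Lipschitz $v$.* This step does not use loss aversion. Fix $(s,t)$, and form chains from partitions of $[u,s]$ and $[t,b]$ with mesh tending to zero.

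Each such chain has value $v(Q_1(t-u)-Q_0(s))$ plus the integrals in (8) over the two partitions. This also holds when $s=t$. The arguments of $v'$ converge to $q_u(r)$. The function $v'$ is bounded and upper semicontinuous, and the two integrating measures are finite. By the reverse Fatou lemma, the limit superior of the chain values is at most the objective in (3).

*Step 4: General $v$.* Let $v_n(z)=\int_0^z\min\{v',n\}$. This function is S-shaped and Lipschitz, with $v_n'\le v'$ and $|v_n|\le|v|$. Moreover, $\epsilon_n=\sup|v_n-v|\to0$.

Let $W_n$ be the lower integrand for $v_n$. Steps 2 and 3 give
$$
0\ \le\ \underline W_b-J\ \le\ \underline W_b-W_n+\epsilon_n.
$$
By Theorem 1, the integrals of $\underline W_b$ and $W_n$ are sharp lower bounds for criteria that differ by at most $\epsilon_n$. The right side therefore has integral at most $2(b-a)\epsilon_n$, which tends to zero. Hence $J=\underline W_b$ almost everywhere. ∎
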